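# Age-centric Caching with Time-varying Popularity: The Boundary of Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of cache updates under limits on cache space and on the download volume per time slot, when popularity varies over time and is known in advance. A cached item earns its current popularity times a utility curve $g$ evaluated at its age of information. We classify every fixed, efficiently computable, nonincreasing curve that tends to zero. Let $G(n)=g(0)+\dots+g(n-1)$. If $G(2^n)/G(n)\to1$, in particular if $g$ is summable, there is an efficient polynomial-time approximation scheme for arbitrary sizes and capacities. Otherwise there is no polynomial-time approximation scheme, even with equal sizes, one download per slot, and unlimited cache, unless 3SAT can be solved in time $2^{n^{o(1)}}$ for infinitely many $n$. For $g(a)=(1+a)^{-r}$, the scheme applies if $r>1$, and the problem is APX-hard if $0<r\le1$. When sizes are equal and each item has its own time scale, exponential decay admits a randomized approximation scheme, whereas hard expiry is APX-hard. Finally, we give a randomized $(1-1/e-\varepsilon)$-approximation for arbitrary sizes and arbitrary nonnegative time-specific utilities that are nonincreasing in age.

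## 1 Introduction

The age of information (AoI) of a stored item is the time since its last update [2]. A cache of dynamic content needs storage to keep items available and backhaul capacity to keep them fresh.

Ahani, Yuan, and Sun [1] formulated this trade-off as the AoI-driven cache optimization problem (ACOP). They asked where its boundary of tractability lies and how to compute near-optimal schedules. They attributed the difficulty to unequal item sizes, and designed a column generation heuristic. They also suggested that their results should extend to popularity that changes over time.

We address both questions for time-varying popularity. For a fixed utility curve, the existence of an approximation scheme turns out to depend neither on the sizes nor on the cache capacity. It is decided by the tail of the curve. The contributions are as follows.

- We prove a dichotomy for every fixed finite set of efficiently computable curves that are nonincreasing and tend to zero (Corollary 9). If all their partial sums satisfy $G(2^n)/G(n)\to1$, there is an efficient approximation scheme. If one does not, there is no polynomial-time scheme even for equal sizes, unless 3SAT has a $2^{n^{o(1)}}$-time algorithm for infinitely many $n$. For power laws, $\mathrm P\ne\mathrm{NP}$ suffices. In particular, the curve $1/(1+a)$ gives an APX-hard problem.
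- We consider equal sizes with item-specific time scales given in the input. Exponential decay, and power-law decay with a fixed exponent above one, admit a randomized approximation scheme (Theorem 13). Hard expiry is APX-hard (Theorem 5).
- For arbitrary sizes and arbitrary nonnegative utilities that are nonincreasing in age, column generation and randomized rounding achieve the ratio $1-1/e-\varepsilon$ (Theorem 12).
- We extend the dichotomy to cyclic schedules.

All algorithms respect both capacities exactly.

## 2 Related Work

Age-optimal cache updating was studied in [3], and with Markovian popularity in [4]. Deterministic models with time-varying requests, storage limits, and freshness costs appear in [5], [6], which give NP-hardness results and optimization-based heuristics. Exponential utility arises when content changes according to a Poisson process [7].

With constant popularity, equal sizes, and redundant cache capacity, ACOP is a planning problem for recharging bandits. An asymptotic approximation scheme for one play per round is given in [8]. See [9] for multiple plays and [10] for NP-hardness. These results concern time-invariant rewards, for which periodic schedules are effective.

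With time-specific utilities, equal sizes, one download per slot, and redundant cache capacity, ACOP is weighted throughput maximization in broadcast scheduling. That problem is NP-hard [11], and admits the ratios $3/4$ [12] and $0.7759$ [13]. These ratios are better than that of Theorem 12 in this special case, but do not cover sizes or a cache limit. We are not aware of an earlier classification by utility curve.

We use several known tools: shifting [14], keeping the smallest items of each profit class [15], enumeration followed by rounding of a basic solution [16], column generation with approximate pricing and independent rounding [17], and checking the load of an interval only at its start [18]. The separation of time scales in Theorem 13 follows the treatment of short and long requests in [13]. The main new ingredients are the reduction in Section 4, which applies to every heavy curve, and the matching delay inequality of Lemma 6.

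## 3 Preliminaries

### 3.1 System Model

There are $I$ items and $T$ time slots. Item $i$ has size $s_i$. The cache has capacity $C$ and is initially empty. The total size downloaded in a slot is at most $L$. We may assume $s_i\le L\le C$. For equal sizes we take $s_i=1$ and integer capacities.

An item has age zero in the slot in which it is downloaded. If item $i$ is cached in slot $t$ with age $a$, it earns $f_{it}(a)\ge0$, where $f_{it}$ is nonincreasing. An uncached item earns nothing. The utilities are listed explicitly in the input. We write OPT for the maximum total utility. The model of [1] is the case where $f_{it}$ does not depend on $t$.

A *stay* $[u,v]$ of item $i$ is a download in slot $u$ that is kept through slot $v$. Its value is $\sum_{t=u}^v f_{it}(t-u)$. A schedule is a set of stays that respects both capacities, with disjoint stays for each item. If an algorithm produces overlapping stays of an item, we keep only the newest copy throughout their union. This adds no load, and earns in each slot at least as much as any stay covering it.

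### 3.2 Light and Heavy Curves

A *curve* is a nonincreasing function $g:\{0,1,\dots\}\to[0,1]$ with $g(0)=1$ and $g(a)\to0$. Put $G(n)=\sum_{a<n}g(a)$. We call $g$ *light* if
$$\lim_{n\to\infty}G(2^n)/G(n)=1,$$
and *heavy* otherwise. Every summable curve is light. A heavy curve has unbounded $G$, and hence is positive everywhere.

For a fixed finite set $\mathcal G$ of curves, ACOP($\mathcal G$) is the problem with
$$f_{it}(a)=p_{it}\,g_i(a),\qquad g_i\in\mathcal G,$$
where the popularities $p_{it}\ge0$ are arbitrary. We refer to $p_{it}>0$ as a *request* of weight $p_{it}$ in slot $t$.

We assume that $g(a)$ is computable to relative error $1/k$ in time polynomial in $a$ and $k$. Such errors change the value of every schedule by a factor $1\pm O(1/k)$, so we argue with exact values.

A polynomial-time approximation scheme (PTAS) finds a schedule of value at least $(1-\varepsilon)\mathrm{OPT}$ in polynomial time for each fixed $\varepsilon>0$. It is *efficient* (an EPTAS) if the degree of the polynomial does not depend on $\varepsilon$. Randomized guarantees are in expectation. Throughout, $1/\varepsilon\ge6$ is an integer.

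The *subexponential hypothesis* states that no algorithm with running time $2^{n^{o(1)}}$ is correct on all $n$-variable 3SAT formulas for infinitely many $n$.

## 4 Problem Complexity Analysis

All instances in this section have unit sizes, $L=1$, and $C=I$. Thus we may assume that no item is ever evicted.

The idea is to request many items in the last slot. This gives each earlier slot $u$ a price $g(T-u)$, which is lost unless $u$ is the last download of such an item. For a heavy curve, distant slots carry a constant share of the total price. We fill those slots with copies of a formula.

**Lemma 1.** *There is $\kappa>0$ such that the following is NP-hard. Given a formula with $n$ variables and at most three literals per clause, in which each variable occurs twice positively and once negatively, distinguish between the formula being satisfiable and every assignment violating at least $\kappa n$ clauses.*

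*Proof.* By [19], for 3SAT formulas with exactly five occurrences per variable, it is NP-hard to distinguish satisfiability from every assignment violating a fixed positive fraction of the clauses. Replace the five occurrences of a variable by five new variables, joined by a cycle of implications. After negating variables where needed, the formula has the stated form. An inconsistent group of five violates a clause of its cycle. Hence an assignment violating $k$ new clauses yields one violating at most $5k$ original clauses. ∎

Fix a positive curve $g$. Let $d$ be the smallest age with $g(d)<1$. Since $g\to0$, we can choose $D$ such that
$$\alpha=g(D)\le\tfrac14,\qquad \beta=g(2D)<\alpha .$$
Note that $D\ge d$.

Given a formula as in Lemma 1, a *frame* consists of $B=6Dn$ consecutive slots, numbered $1,\dots,B$. The slots $B/2+kD$, $k=1,\dots,3n$, are its *ports*. The *window* of a port consists of the $d$ slots ending at the port. Windows are disjoint. Each variable receives three successive ports $x<y<z$. Port $y$ represents its negative occurrence, and $x,z$ its positive occurrences.

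A frame has three kinds of items.

- Each port has $d-1$ *blockers*, each with one request of weight $2$ at the port.
- Each variable has a *variable item*, with requests at $z,y,x$ of weights
$$w_z=\frac2{2-\alpha-\beta},\qquad w_y=\frac{(1-\alpha)w_z}{1-\alpha/2},\qquad w_x=1-\frac{\alpha w_y}2 .$$
All three weights lie in $[1/2,2]$.
- Each clause has a *clause item*, with requests at the ports $t_1<t_2<\cdots$ of its literals. The weights are defined backwards by $\sum_{j\ge k}w_j\,g(t_j-t_k)=1/3$ for every $k$. As $g(D)\le1/4$, they lie in $[1/6,1/3]$.

The total weight in a frame is at most $(6d+1)n\le2B$.

For an item and a set $S$ of slots in its frame, let $\mathrm{val}(S)$ be the utility of these requests when the item is downloaded exactly in $S$. The item's *charge* is $|S|$ for blockers and variable items, and $\max\{|S|-1,0\}$ for clause items. Its *surplus* is $\mathrm{val}(S)$ minus the charge.

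A blocker is *proper* if $S$ meets its window. A clause item is proper if $S$ meets the window of one of its ports. A variable item is proper if $S$ meets the window of $y$, or the windows of both $x$ and $z$. Put
$$\gamma=\min\{(\alpha-\beta)/4,\ (1-g(d))/6\}>0 .$$

**Lemma 2.** *The maximum surplus is attained by a blocker at any single slot of its window, by a clause item at any single one of its ports, and by a variable item at both $\{y\}$ and $\{x,z\}$. An improper item falls short of its maximum by at least $\gamma$.*

*Proof.* A blocker has maximum surplus $1$. If it is improper, its surplus is at most $\max\{0,2g(d)-1\}$.

A clause item has total weight at most $1$, so its surplus is at most zero unless $|S|=1$. A single download after its last port earns zero. Otherwise, moving the download forward to its next port raises the value to exactly $1/3$. The increase is at least $(1-g(d))/6$ if the download was outside that port's window.

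For a variable item, let $\delta=(\alpha-\beta)/(2-\alpha-\beta)$ and $\delta'=\alpha w_y/2$. Both are at least $\gamma$, and
$$(1-\beta)w_z-1=1-(1-\alpha)w_z=\delta,\qquad 1-w_x=\delta' .$$
Let $\rho=w_z-1+\delta'$. The surpluses of the subsets of $\{x,y,z\}$ are as follows.

| $S$ | Surplus |
|---|---|
| $\{y\}$ | $w_y+\alpha w_z-1=\rho$ |
| $\{x,z\}$ | $w_x+\alpha w_y+w_z-2=\rho$ |
| $\{x\}$, $\{y,z\}$ | $\rho-\delta$ |
| $\{z\}$, $\{x,y\}$ | $\rho-\delta'$ |
| $\{x,y,z\}$ | $\rho-\delta-\delta'$ |
| $\emptyset$ | $0\le\rho-\delta'$ |

For general $S$, move each download forward to the next of $x,y,z$, and delete duplicates and downloads after $z$. The resulting set $S'$ has no smaller surplus. If $S'$ is neither $\{y\}$ nor $\{x,z\}$, the table gives the shortfall. If it is one of these and $S$ is improper, the move reduced the age at some request from at least $d$ to zero. This gained at least $(1-g(d))/2$. ∎

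**Lemma 3.** *For every $c\in(0,1)$ there are $\varepsilon_0>0$ and $n_0$ with the following property. Given a formula as in Lemma 1 with $n\ge n_0$, and an integer $T_0$ with $G(6Dn^2)\le(1-c)G(T_0)$, one can construct in time polynomial in $T_0$ an instance of ACOP($\{g\}$) and a number $A$ such that:*

- *$\mathrm{OPT}\ge A$ if the formula is satisfiable;*
- *$\mathrm{OPT}\le(1-\varepsilon_0)A$ if every assignment violates at least $\kappa n$ clauses.*

*Proof.* Round $T_0$ up to a multiple $T$ of $B$. For $j=n,\dots,T/B-1$, the slots $u$ with $jB\le T-u<(j+1)B$ form frame $j$. Each frame has its own items, whose weights are multiplied by $\pi_j=g(jB)$. Add $T$ *filler* items. Finally, give every filler and every clause item a request of weight $1$ in slot $T$.

Let $U\le2B$ be the sum of the maximum surpluses in an unscaled frame. Set
$$\Pi=\sum_{j=n}^{T/B-1}\pi_j,\qquad A=G(T)+\Pi U .$$
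Monotonicity of $g$ gives
$$cG(T)\le G(T)-G(nB)\le B\Pi\le G(T),\qquad B\pi_n\le G(T)/n. \tag{1}$$
In particular $A\le3G(T)$. For $u$ in frame $j$ we have $\pi_{j+1}\le g(T-u)\le\pi_j$.

Suppose the formula has a satisfying assignment. In every frame, download a variable item at $\{y\}$ if its variable is true, and at $\{x,z\}$ otherwise. Download each clause item at the port of a true literal, which is free. Put the blockers in the other slots of their windows, and distinct fillers in all remaining slots of the horizon. The requests in slot $T$ earn $G(T)$, less at most $\pi_j$ for each unit of charge in frame $j$. By Lemma 2, the total is at least $A$.

Now suppose every assignment violates at least $\kappa n$ clauses. Consider any schedule and any frame. For each item of the frame, let $S$ be its downloads inside the frame. Declare a variable true if and only if its item is downloaded in the window of $y$.

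Suppose a clause item is downloaded in the window of one of its ports, and that the blockers and the variable item of this port are proper. The clause item and the blockers fill the window, so the variable item is absent from it. If the port is $y$, the variable is false. If it is $x$ or $z$, properness makes the variable true. In both cases the clause is satisfied. An improper item affects at most three clauses, so the frame has at least $\kappa n/3$ improper items. Its total surplus is therefore at most $U-\gamma\kappa n/3$.

Let $k_j\le B$ be the total charge in frame $j$. At least $k_j$ slots of this frame are not the last download of a filler or clause item. Hence the requests in slot $T$ earn at most
$$G(T)-\sum_jk_j\pi_{j+1}\le G(T)-\sum_jk_j\pi_j+B\pi_n .$$
A request at a port that is served by a download before its frame sees an age of at least $B/2$. Such requests add at most $2B\,g(B/2)\pi_j$ in frame $j$. Summing up, the schedule has value at most
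$$A-B\Pi\left(\frac{\gamma\kappa}{18D}-2g(B/2)\right)+B\pi_n .$$
Since $g(B/2)\to0$ as $n\to\infty$, (1) bounds this by $A-c\gamma\kappa G(T)/(36D)$ for large $n$. Take $\varepsilon_0=c\gamma\kappa/(108D)$. ∎

**Theorem 4.** *Consider ACOP($\{g\}$) with unit sizes, $L=1$, and redundant cache capacity.*

1. *If $\liminf_n G(n^2)/G(n)>1$, it is NP-hard to approximate within some constant factor less than one.*
2. *If $g$ is heavy, it has no PTAS under the subexponential hypothesis.*

*Proof.* For the first claim, apply Lemma 3 with $T_0=(6Dn^2)^2$.

For the second, let $R(N)=2^{2^{\lceil\sqrt{\log_2N}\rceil}}$. This function is nondecreasing, $R(N)=2^{N^{o(1)}}$, and $R(R(m))\ge2^m$ for large $m$. As $g$ is heavy, the product
$$\frac{G(R(R(m)))}{G(R(m))}\cdot\frac{G(R(m))}{G(m)}$$
exceeds a fixed constant greater than one for infinitely many $m$. Hence there is $c>0$ such that $G(N)\le(1-c)G(R(N))$ for infinitely many $N$.

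The reduction of Lemma 1 maps a 3SAT formula with $\nu\ge2$ variables to a formula with $6Dn^2\le\nu^q$, for a constant $q$. Solve it directly if $n<n_0$. Otherwise use the construction of Lemma 3 with $T_0=R(\nu^{2q})$, and run the supposed PTAS with accuracy $\varepsilon_0/2$. This takes time $2^{\nu^{o(1)}}$.

For each large $N$ as above, $\nu=\lfloor N^{1/q}\rfloor$ satisfies $\nu^q\le N\le\nu^{2q}$. The condition of Lemma 3 then holds, so the answer is correct on all formulas with $\nu$ variables. ∎

Summable curves can also be hard when their time scales are part of the input. We say that item $i$ has *lifetime* $D_i$ if $g_i(a)=1$ for $a<D_i$ and $g_i(a)=0$ otherwise.

**Theorem 5.** *With item-specific lifetimes in the input, the problem is APX-hard for unit sizes, $L=1$, and redundant cache capacity.*

*Proof.* MAX-2SAT with at most three occurrences per variable is APX-hard [20]. Repeatedly eliminate variables that occur with only one sign. After negations, each of the remaining $n$ variables occurs once negatively and once or twice positively. The maximum number $m^*$ of satisfiable clauses is at least $n/4$.

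Let $T=15n$. Give each variable five consecutive slots in the middle third of the horizon. The central three are its ports $x,y,z$, assigned to occurrences as before. We identify a request with the interval of $D_i$ slots in which a download serves it. The items are as follows.

- One filler has lifetime $1$ and weight $1$ in every slot.
- A variable item has lifetime $2$ and intervals $[x-1,x]$, $[x,y]$, $[y,z]$, $[z,z+1]$, of weights $\frac12,\frac34,\frac34,\frac12$.
- The item of a clause with ports $t_1<t_2$ has lifetime $t_2-t_1+1$ and intervals $[2t_1-t_2,t_1]$, $[t_1,t_2]$, $[t_2,2t_2-t_1]$, each of weight $\frac58$.
- The item of a unit clause has lifetime $1$ and weight $\frac54$ at its port.

The filler takes all unused slots. A schedule thus has value $T$ plus the surpluses of the other items, where now every download is charged $1$.

A clause item has surplus $1/4$ if its only download is at one of its ports, and at most zero otherwise. A variable item has surplus $1/2$ at $\{y\}$ and at $\{x,z\}$. This is its maximum, because its total weight is $5/2$. If it uses neither $y$ nor both of $x,z$, its surplus is at most $1/4$.

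Given a schedule, declare a variable false exactly when its item uses both $x$ and $z$. A clause item at the port of a false literal must then be at $y$. In that case the variable item loses at least the $1/4$ that the clause item gains. So the schedule has value at most $T+n/2$ plus a quarter of the number of satisfied clauses. Every assignment yields a schedule attaining this bound. Hence $\mathrm{OPT}=T+n/2+m^*/4=O(m^*)$, and this is an L-reduction. ∎

*Remark 1.* By Theorem 4, the tractability for equal sizes stated in [1] cannot extend to time-varying popularity unless P = NP. We do not use that statement. The flow network described in [1] allows one item to occupy two age nodes in the same slot. For $I=C=T=2$, $L=1$, $(f_1(0),f_1(1))=(3,2)$, and $(f_2(0),f_2(1))=(1,0)$, it admits a flow of utility $8$, while $\mathrm{OPT}=6$. □

## 5 Approximation Scheme for Light Curves

### 5.1 The Value of Old Content

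Popularities are unbounded, so an old copy can be valuable even when $g(a)$ is tiny. The next lemma nevertheless bounds the total value of old copies, by comparing a schedule with delayed versions of itself.

**Lemma 6.** *Let $f_{it}(a)=p_{it}g_i(a)$ for arbitrary curves $g_i$, and let $h\ge1$. Put $\theta_\sigma=\max_i g_i(\sigma)/G_i(h)$. In any schedule, truncating all stays to at most $2h$ slots loses at most $\mathrm{OPT}\cdot\sum_{\sigma=h}^{T-1}\theta_\sigma$.*

*Proof.* Let $a_{it}$ be the age of item $i$ in slot $t$, defined when the item is cached. Delay the whole schedule by $\sigma$ slots and cut it at $T$. The result is feasible. Whenever $a_{it}\ge\sigma$, it holds item $i$ in slot $t$ with age $a_{it}-\sigma$. Thus
$$\sum_{(i,t):\,a_{it}\ge\sigma}p_{it}\,g_i(a_{it}-\sigma)\le\mathrm{OPT}.$$
Multiply by $\theta_\sigma$ and sum over $h\le\sigma<T$. If $a=a_{it}\ge2h$, the coefficient of $p_{it}$ is at least
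$$\sum_{\sigma=a-h+1}^{a}\frac{g_i(\sigma)\,g_i(a-\sigma)}{G_i(h)}\ge g_i(a).$$
These are exactly the pairs $(i,t)$ removed by the truncation. ∎

### 5.2 Short Horizons

As in [1], a *column* of an item specifies its caching and updating decisions in all slots. For $H$ slots there are at most $3^H$ columns. For a light curve that is not summable, the horizon we need grows with $T$. The degree of the running time must therefore be independent of $H$.

**Lemma 7.** *Consider $H$ slots, with an arbitrary profit for each item–column pair and profit zero for empty columns. A feasible choice of one column per item with at least $1-4\varepsilon$ times the optimal profit can be found in time $2^{2^{(H/\varepsilon)^{O(1)}}}$ times a polynomial of fixed degree.*

*Proof.* Let $P$ be the largest profit of a pair, and assume $P>0$. The optimum $Z$ lies in $[P,IP]$. By trying $V=P,2P,4P,\dots$, we may assume $V\le Z<2V$.

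Try the thresholds $\theta=\varepsilon^jV/(2H)$ for $j=1,\dots,1/\varepsilon$. The ranges $(\varepsilon\theta,\theta]$ are disjoint. For one of them, the pairs of an optimal solution with profit in this range contribute at most $\varepsilon Z$. Delete those pairs. Call a pair *big* if its profit exceeds $\theta$, and *small* if its profit is at most $\varepsilon\theta$. The solution has at most $k=2V/\theta=4H\varepsilon^{-j}$ big pairs.

The *type* of an item records, for each column, $\lfloor\text{profit}/(\varepsilon\theta)\rfloor$ if the pair is big, and zero otherwise. There are at most $(k/\varepsilon+1)^{3^H}$ types.

Suppose $m$ items of a type occur in big pairs of the solution. Transfer their columns, in order of size, to the $m$ smallest items of this type. Delete any small pairs previously used by the recipients. No load increases. Each big pair loses at most $\varepsilon\theta$ in profit and displaces at most one small pair. The total loss is at most $2\varepsilon Z$.

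It therefore suffices to enumerate the feasible sets of at most $k$ big pairs, using only the $k$ smallest items of each type. Their number is within the stated bound.

For each set, solve the linear relaxation for the remaining items, using small pairs and the residual capacities. It has one equation per item and $2H$ capacity constraints. A basic optimum thus splits at most $2H$ items. Dropping those items loses at most $2H\varepsilon\theta\le\varepsilon Z$. ∎

### 5.3 Algorithm Summary

**Theorem 8.** *If all curves in the finite set $\mathcal G$ are light, ACOP($\mathcal G$) has an EPTAS for arbitrary sizes and capacities. The same holds for arbitrary item-specific curves that are all bounded by one fixed summable curve.*

*Proof.* In the first case, let $h\ge1$ be the smallest integer such that $G(T)\le(1+\varepsilon/|\mathcal G|)G(h)$ for all $g\in\mathcal G$. In the second, choose a constant $h$ such that the bounding curve sums to at most $\varepsilon$ over the ages $a\ge h$. In both cases $\sum_{\sigma=h}^{T-1}\theta_\sigma\le\varepsilon$. By Lemma 6, some schedule of value at least $(1-\varepsilon)\mathrm{OPT}$ has only stays of at most $2h$ slots.

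Let $H=2h/\varepsilon$. For each of the $H$ offsets, divide time into blocks of $H$ slots. Apply Lemma 7 to each block, starting from an empty cache, and concatenate the results. Return the best schedule. A stay of at most $2h$ slots crosses a block boundary for at most an $\varepsilon$ fraction of the offsets. Hence the output has value at least $(1-6\varepsilon)\mathrm{OPT}$.

It remains to bound the running time in the first case. Let $E(n)=2^{2^{2^n}}$. Applying lightness three times gives $G(E(n))/G(n)\to1$ for every $g\in\mathcal G$. By the minimality of $h$, either $h$ is bounded by a function of $\varepsilon$, or $E(h-1)<T$. Moreover, the factor $2^{2^{(H/\varepsilon)^{O(1)}}}$ is at most $E(h-1)$ once $h$ is large in terms of $\varepsilon$. This factor is therefore at most $T$ plus a function of $\varepsilon$. ∎

Theorems 4 and 8 give the main result.

**Corollary 9 (Dichotomy).** *Let $\mathcal G$ be a fixed finite set of curves. Under the subexponential hypothesis, the following are equivalent.*

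1. *Every curve in $\mathcal G$ is light.*
2. *ACOP($\mathcal G$) has an EPTAS for arbitrary sizes and capacities.*
3. *ACOP($\mathcal G$) has a PTAS for unit sizes, $L=1$, and redundant cache capacity.*

*For the single curve $(1+a)^{-r}$ with rational $r>0$, assuming only $\mathrm P\ne\mathrm{NP}$, each statement holds if and only if $r>1$.*

For the last claim, note that the curve is summable for $r>1$, while $G(n^2)/G(n)$ tends to $2$ for $r=1$ and to infinity for $r<1$.

*Remark 2.* The negative side cannot be strengthened to APX-hardness for all heavy curves. Take $g(a)=1/((1+a)\ln(e+a))$. Then $G(n)\sim\ln\ln n$, so $g$ is heavy, but $h=T^{o(1)}$ for fixed $\varepsilon$. Enumerating all sets of at most $k$ pairs in Lemma 7 gives an approximation scheme with running time $2^{(IT)^{o(1)}}$. Under the subexponential hypothesis, this problem has no PTAS and is not APX-hard. □

## 6 Column Generation with Performance Guarantees

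We now allow utility functions that are part of the input. A small cache can be refilled quickly, so the horizon can be cut into blocks. In a large cache, the load after randomized rounding is concentrated.

### 6.1 Small Caches and Approximate Pricing

**Lemma 10.** *For every fixed integer $K$, the problem with arbitrary utilities, arbitrary sizes, and $C\le KL$ has an EPTAS.*

*Proof.* Divide time into blocks of $H=4K/\varepsilon$ slots, with a random offset. Call the first $2K$ slots of each block its *zone*. Take an optimal schedule, delete the stays that start in a zone, and cut the other stays at block boundaries.

Consider the pieces that enter a block from the previous block. Delete those that end in the zone. The rest have total size at most $KL$, so next-fit packing assigns them to the $2K$ slots of the zone, with volume at most $L$ per slot. Restart each piece by a download in its assigned slot. This increases neither the cache load nor any age.

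The utility of a pair $(i,t)$ is lost only if $t$, or the start of its original stay, lies in a zone. This has probability at most $\varepsilon$. Every stay now lies in one block. Try all offsets and apply Lemma 7 to each block. ∎

For large caches we use linear programs (LPs) of the form
$$\max\Big\{\sum_\ell f_\ell\chi_\ell:\ \sum_\ell\mathbf a_\ell\chi_\ell\le\mathbf b,\ \ \sum_{\ell\in\mathcal L_k}\chi_\ell=1\ \ \forall k,\ \ \boldsymbol\chi\ge0\Big\}, \tag{2}$$
where $\mathbf b\ge0$. There are polynomially many rows and groups $\mathcal L_k$. Each column has polynomial encoding length, and each group contains an empty column with $f_\ell=0$ and $\mathbf a_\ell=0$. The following fact is standard; see [17].

**Lemma 11.** *Suppose that, for every group and all prices $\boldsymbol\mu\ge0$, one can maximize $f_\ell-\boldsymbol\mu\cdot\mathbf a_\ell$ within a factor $1-\varepsilon$ in polynomial time. Then a feasible solution of (2) with polynomial support and at least $1-2\varepsilon$ times the optimal value can be found in polynomial time.*

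*Proof.* The dual minimizes $\sum_k\eta_k+\boldsymbol\mu\cdot\mathbf b$ subject to $\eta_k\ge f_\ell-\boldsymbol\mu\cdot\mathbf a_\ell$ for $\ell\in\mathcal L_k$. Run the ellipsoid method with the objective bounded by $z$, using the pricing algorithm for separation. If a point is accepted, then $(\boldsymbol\eta/(1-\varepsilon),\boldsymbol\mu)$ is dual feasible, so the optimum is at most $z/(1-\varepsilon)$. Otherwise, the generated and empty columns support a primal solution of value at least $z$. Binary search on $z$ completes the proof. ∎

We also use Chebyshev's inequality in the following form. A sum of independent variables in $[0,M]$ with mean at most $m$ has variance at most $Mm$. It therefore exceeds its mean by $\Delta$ or more with probability at most $Mm/\Delta^2$.

### 6.2 Arbitrary Utilities

**Theorem 12.** *For arbitrary sizes, capacities, and nonnegative utilities $f_{it}$ that are nonincreasing in age, there is a randomized polynomial-time $(1-1/e-\varepsilon)$-approximation for every fixed $\varepsilon>0$.*

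*Proof.* By Lemma 10, assume $C\ge L/\varepsilon^3$. Form one group for each slot $u$. Its columns are the sets of stays of distinct items that start in $u$ and have total size at most $L$. The value of a column is the sum of the values of its stays. The rows impose the cache capacity in each slot, and require each pair $(i,t)$ to be covered at most once.

This LP is a relaxation. Pricing amounts to choosing the best end slot for each item and solving a knapsack problem, which has a fully polynomial approximation scheme [15]. Lemma 11 gives a solution of value $Z\ge(1-2\varepsilon)\mathrm{OPT}$.

Independently for each slot, sample a column according to $\boldsymbol\chi$, and replace it by the empty column with probability $2\varepsilon$. Fix $(i,t)$ and a level $\xi\ge0$. For each $u$, consider the event that slot $u$ supplies a stay of $i$ that covers $t$ and has $f_{it}(t-u)>\xi$. These events are independent, and their probabilities sum to some $q\le1$. At least one occurs with probability at least $1-e^{-q}\ge(1-1/e)q$. Integrating over $\xi$ and summing over $(i,t)$ shows that the sample has expected utility at least $(1-1/e)(1-2\varepsilon)Z$.

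Discard the column of slot $u$ if the stays sampled in earlier slots occupy more than $C-L$ in slot $u$. That load is independent of the choice in slot $u$. It has mean at most $(1-2\varepsilon)C$, and its summands lie in $[0,L]$. The probability of discarding is thus at most $LC/(\varepsilon C)^2\le\varepsilon$, and the expected loss is at most $\varepsilon Z$.

For feasibility, fix $t$ and let $u$ be the latest start of a retained stay covering $t$. All retained stays covering $t$ also cover $u$, so their total size is at most $(C-L)+L$. Rescaling $\varepsilon$ proves the theorem. ∎

### 6.3 Item-specific Decay Rates

Fix a nonincreasing integrable function $\varphi:[0,\infty)\to[0,\infty)$. Suppose each item has a curve $g_i$ and a rate $\lambda_i>0$, both given in the input, such that for all $a$
$$g_i(a)\le\varphi(\lambda_ia),\qquad g_i(a+1)\ge e^{-\lambda_i}g_i(a). \tag{3}$$
This covers $g_i(a)=e^{-\lambda_ia}$, and $g_i(a)=(1+\lambda_ia/r)^{-r}$ for fixed $r>1$, with no bound on the rates. By Theorem 5, the first condition alone leaves the problem APX-hard.

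**Theorem 13.** *For equal sizes, arbitrary capacities, and utilities $p_{it}g_i(a)$ satisfying (3), there is a randomized PTAS.*

*Proof.* Rapidly decaying items will be scheduled in short blocks. Slowly decaying items tolerate being downloaded somewhat early, which lets us resolve conflicts.

*Parameters.* Set $\delta_0=1$. For $j=0,\dots,1/\varepsilon-1$, choose an integer $h_j\ge1$ with $\sum_{\sigma\ge h_j}\varphi(\delta_j\sigma)\le\varepsilon$, and put
$$H_j=2h_j/\varepsilon,\qquad F_j=H_j/\varepsilon^4,\qquad\delta_{j+1}=\varepsilon\delta_j/F_j .$$
These are constants. By Lemma 10, assume $F_jL\le\varepsilon^3C$ for all $j$.

For some $j$, the items with $\lambda_i\in(\delta_{j+1},\delta_j]$ earn at most $\varepsilon\,\mathrm{OPT}$ in an optimal schedule. Discard them, and write $h,H,F$ for $h_j,H_j,F_j$. Items with $\lambda_i>\delta_j$ are *fast*, and the remaining items are *slow*. By (3), increasing the age of a slow item by at most $F$ preserves at least a fraction $1-\varepsilon$ of its utility.

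*Structure of a near-optimal schedule.* We modify the optimal schedule in three steps.

First, consider $t_0=3^kF$ for $k=0,\dots,1/\varepsilon-1$. The intervals $(t_0,3t_0]$ are disjoint. For one of them, the utility earned in it plus the value of the stays starting in it is at most $2\varepsilon\,\mathrm{OPT}$. Delete those stays. Cut every stay $[u,v]$ with $u\le t_0$ at $t_0$, and if $v>3t_0$, add the stay $[u+2t_0,v]$. The result is feasible, and the loss is at most $2\varepsilon\,\mathrm{OPT}$. The part in $[1,t_0]$ has constant length and is handled by Lemma 7. The remaining *late* part has no download before slot $2t_0+1$.

Second, truncate the late stays of fast items to at most $2h$ slots. By Lemma 6 applied to the fast items, this loses at most $\varepsilon\,\mathrm{OPT}$. Divide time into blocks of length $H$, and delete the fast stays that cross a boundary. For some offset this loses at most another $\varepsilon\,\mathrm{OPT}$.

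Third, scan the late downloads of each slow item in order. Cancel a download if it comes fewer than $F$ slots after the last retained one, and extend the retained stay to the end of the cancelled stay. This loses at most an $\varepsilon$ fraction. Each newly occupied slot is within $F$ slots of a retained download, so the cache load is at most $C+FL$.

The algorithm tries all choices of $j$, $t_0$, and the block offset, and returns the best result.

*The LP.* We use (2) on the slots after $2t_0$. Each block is a group. Its columns are the schedules of fast items within the block that have at most $L$ downloads per slot. Each slow item is also a group. Its columns are its schedules whose downloads are at least $F$ slots apart. The rows allow $L$ downloads and $C+FL$ cached slow items per slot.

The modified late part is feasible for this LP. Blocks are priced by Lemma 7 with redundant cache capacity, and slow items by dynamic programming over stays. Hence Lemma 11 applies.

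*Rounding.* Sample a column independently from each group. Replace the column of each slow item by the empty column with probability $3\varepsilon$, independently.

Next divide time into *phases* of $F$ slots, with an independent uniform offset. Divide each phase into $1/\varepsilon$ *segments* of $\varepsilon F$ slots. Delete every stay that starts in the first two segments of a phase. A phase is *good* if, for every $k$, its first $k$ segments contain at most $(k-1)\varepsilon FL$ remaining downloads.

Discard a slow stay if its starting phase is not good, or if more than $C-2FL$ sampled slow stays cover its starting slot.

In a good phase, each prefix of $m$ slots contains at most $mL$ downloads. Leave the fast downloads in place. Process the slow downloads in order of time, and move each to the earliest slot of its phase with spare backhaul capacity. By the prefix bound, no download moves later. Extend the stays accordingly. Since $t_0\ge F$, they all still start after $t_0$.

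*Feasibility.* The backhaul capacity holds by construction. Before the extension, at most $C-2FL$ retained slow stays cover any slot, by the latest-start argument in the proof of Theorem 12. The extensions add at most $FL$ items to a slot, as these are downloaded in the current phase. Fast items add at most $HL\le FL$.

*Value.* A sampled stay starts in the first two segments with probability $2\varepsilon$. Now condition on the phase offset and on the column of one slow item, and consider one of its stays.

The item has at most one download in the starting phase of this stay. For $k\ge2$, the remaining downloads of the other groups in the first $k$ segments have mean at most $(k-2)\varepsilon FL\le FL$. Each group contributes at most $HL$. A violation of the bound for $k$ requires a deviation of at least $\varepsilon FL$. By a union bound over $k$, the phase fails to be good with probability at most
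$$\frac1\varepsilon\cdot\frac{HL\cdot FL}{(\varepsilon FL)^2}=\varepsilon .$$

The number of other slow items covering the starting slot has mean at most $(1-3\varepsilon)C+FL\le C$. To reach $C-2FL$, it must exceed its mean by at least $3\varepsilon C-3FL\ge2\varepsilon C$. This has probability at most $1/(4\varepsilon^2C)\le\varepsilon$.

Finally, moving a slow download earlier loses at most an $\varepsilon$ fraction of its value. The expected utility of the late part is therefore at least $1-O(\varepsilon)$ times the LP value. Adding the schedule for $[1,t_0]$ gives $(1-O(\varepsilon))\mathrm{OPT}$. ∎

## 7 Extension to Cyclic Schedule

Suppose the popularities and the schedule repeat every $T$ slots. Stays may wrap around, and every item that is ever cached is downloaded at least once per cycle. Ages are then less than $T$.

**Corollary 14.** *Theorems 4 and 8, and hence Corollary 9, hold for cyclic schedules.*

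*Proof.* The schedule built in Lemma 3 for a satisfiable formula can be repeated, emptying the cache after each cycle. In the upper bound, a port request with no download at or before it in its own frame still sees an age of at least $B/2$. The requests in slot $T$ are still served by the last downloads in $[1,T]$. Thus Lemma 3 and Theorem 4 are unchanged.

Lemma 6 holds with rotation in place of delay. If $T<H$, apply Lemma 7 directly to the cyclic columns. Otherwise, partition the cycle into blocks with lengths in $[H,2H)$, and try all $T$ rotations. A stay of at most $2h$ slots is cut in at most a fraction $2h/H$ of the rotations. The rest of the proof of Theorem 8 applies. ∎

## 8 Conclusions

We have classified age-centric caching with known, time-varying popularity for all fixed finite sets of efficiently computable, nonincreasing utility curves that tend to zero. Under the subexponential hypothesis, a polynomial-time approximation scheme exists exactly when every curve satisfies $G(2^n)/G(n)\to1$. Item sizes and cache capacity do not move this boundary. With equal sizes and item-specific time scales, smooth integrable decay as in (3) admits a randomized scheme, whereas hard expiry is APX-hard.

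Three questions remain open: whether Theorem 13 extends to unequal sizes, whether the ratio $1-1/e$ of Theorem 12 can be improved, and how to classify curves with a positive limit.
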